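\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{How Much Parallelism is ESS?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A learner holds $n$ programs. One accepts the input after an unknown time,
and the others never halt. The learner may abandon a program and later
restart it. We let $N$ such learners race, and ask which schedule is an
evolutionarily stable strategy (ESS) among those with no preferred program
or time scale. With $k$ processors and $k/n$ at most an explicit constant
$\theta_N$, the unique ESS is a round robin in which every run ends at
$n/(n-Nk)$ times its starting time. When only the mean number $\kappa$ of
busy processors is limited, we solve the game for all parameters.
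For $N\ge3$ there is always a unique ESS. For $N=2$ and $\kappa<n$ there is
one if and only if $\kappa/n\le\theta_2\approx0.3577$. When a processor
costs $c$ and $N\ge3$, the ESS keeps $\min\{n,1/(Nc)\}$ processors busy on
average. A learner that keeps acquiring programs therefore outgrows full
parallelism.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Mondal and Ghosh \cite{mg} model a learner as a growing collection of
Turing machine programs, called rule tables. A learner that tries its
tables in succession can be trapped by one that never halts. A learner with
a processor for every table cannot, so it accepts more strings. They
conclude that parallel computation is an evolutionarily stable strategy in
the sense of \cite{msp}.

The trap exists only as long as a simulation cannot be abandoned. By the
classical dovetailing argument, one processor that restarts the tables with
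growing time limits accepts everything the parallel learner accepts. Under
a payoff that sees only the accepted language, the two then tie. What the
extra processors buy is time. So we give the utility of a string to the
learner that accepts it first, and ask:

\emph{With fewer processors than rule tables, which way of sharing the
processors is evolutionarily stable?}

One line of research treats a learner that has no rival, usually in the
equivalent language of robots searching $n$ rays. For one processor,
geometric schedules have the best competitive ratio, both without
randomization \cite{bn,bcr} and with it \cite{bn,krt,kmsy,my}. The best
deterministic ratio for $k$ processors is found in \cite{los,kw}. For the
related scheduling of contract algorithms, optimal average and randomized
ratios on several processors were recently obtained in \cite{guo}. These
results optimize a worst case or a mean. The outcome of a race depends on
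the whole distribution of the finishing time, and on that of the rivals.

A second line of research treats rivals. In rank contests the players
choose distributions of scores, subject to a constraint such as a given
mean or moment \cite{bc,mye,ah}, or at a cost \cite{whi}. There the
constraint or cost is an input, whereas here it has to be derived from the
scheduling problem. The closest work in spirit is on dueling algorithms
\cite{duel}, which covers ranking, hiring, compression and binary search,
and on quantum races \cite{lrs}. We know of no earlier determination of an
equilibrium for our race, even between two learners with one processor
each.

We find the equilibrium in closed form and decide when it is stable. That
also lets us answer a second question:

\emph{If processors have a price, how many does evolution keep?}

Section \ref{learners} defines learners that can restart.
Section \ref{models} builds a round robin learner and a family of hybrid
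learners that connects it to the parallel learner.
Section \ref{comparison} proves that no learner of equal load beats a
hybrid learner. Section \ref{evolution} deduces which strategies are ESS.
In the simplest case, a duel of single processors with $n\ge3$ tables, the
stable time limits grow by the factor $n/(n-2)$. The classical factor for
the deterministic worst case is $n/(n-1)$.

Several ideas are borrowed. Geometric schedules with a random phase come
from \cite{bn,krt}, and their cyclic form on several processors appears in
\cite{los,kw}. Processor time is counted on a logarithmic scale in
\cite{guo}. Making the chance of winning proportional to the resource spent
is the standard way to solve a rank contest \cite{bc,mye,bkv}, and it is
known that a cap on spending can create an atom \cite{cg}.

\section{Learners That Restart}\label{learners}

All learners hold the same rule tables $r_1,\dots,r_n$. We work with the
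worst case for sequential execution, which is also the case studied in
\cite{kmsy}.

\begin{definition}\label{hard}
\textbf{Hard String.}

A string is hard, of type $(i,T)$, if $r_i$ accepts it after running for
time $T>0$ and every other table runs on it forever.
\end{definition}

The tables are black boxes. On a hard string a learner observes nothing
until it accepts, so its behaviour is a timetable fixed in advance.
Processors have unit speed and one work tape each, and an abandoned
simulation is lost.

\begin{definition}\label{schedule}
\textbf{Schedule and Delay.}

A run $(i,s,\ell)$, with $0\le s<\infty$ and $0<\ell\le\infty$, starts
$r_i$ afresh at time $s$ and is active during $[s,s+\ell)$. A schedule is a
countable family of runs, only finitely many of which meet any compact
subinterval of $(0,\infty)$. It uses $k$ processors if at most $k$ runs are
active at every time.

Let $\omega(i,T)$ be the earliest start of a run of $r_i$ of length at
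least $T$, or $\infty$ if there is none. A string of type $(i,T)$ is
accepted at time $\omega(i,T)+T$. Its delay is
$$
X(i,T)=\ln\frac{\omega(i,T)}{T}\in[-\infty,\infty].
$$
\end{definition}

On a given string, the smaller delay accepts first. Delay $-\infty$ means
no waiting, and delay $+\infty$ means failure.

In \cite{mg} no supervisor may tune a learner to its tables. We express
this by letting the learner know neither which table is promising nor how
long a computation ought to take.

\begin{definition}\label{blind}
\textbf{Blind Learner.}

A blind learner $S$ is a random schedule whose distribution is invariant
under permutations of the tables and under every rescaling
$(i,s,\ell)\mapsto(i,\rho s,\rho\ell)$, $\rho>0$. Its delay law $\mu_S$ is
the distribution of $X(i,T)$. Its load $\kappa(S)$, assumed finite, is the
expected number of runs active at a time $t>0$. By invariance, these do not
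depend on $i$, $T$ or $t$.
\end{definition}

Learners are blind unless we say otherwise. Scale invariance allows
infinitely many short runs near time zero, a usual idealization in search
theory. If every $T$ is at least $1$, the runs shorter than $1$ can be
omitted without changing any acceptance time.

\section{Models Of The Restarting Learner}\label{models}

The \emph{parallel learner} $S_1$ runs every table from time zero forever.
It has load $n$ and delay $-\infty$. To describe cheaper learners, put
$$
a(u)=\ln(1+e^{-u}),\qquad \sigma(u)=\frac1{1+e^{u}}=1-e^{-a(u)}.
$$
Then $a'=-\sigma$ and $\sigma'=-\sigma(1-\sigma)$. A run with
$s/\ell=e^u$ occupies an interval of length $a(u)$ in logarithmic time.

\begin{definition}\label{geometric}
\textbf{Geometric Timetable.}

Let $u\in\mathbb R$ and $L\ge a(u)$. A table follows $G(u,L)$ if its runs
start at the times $s_j=e^{(j+\xi)L}$, $j\in\mathbb Z$, and have lengths
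$s_je^{-u}$, where $\xi$ is uniform on $[0,1)$.
\end{definition}

\begin{theorem}\label{geo-law}
\textbf{Delay of a Geometric Timetable.}

Under $G(u,L)$ the runs are disjoint, the table is active at any given
positive time with probability $a(u)/L$, and the delay is uniform on
$[u,u+L]$.
\end{theorem}
\begin{proof}
In logarithmic time the runs have length $a(u)$, period $L$ and a uniform
phase. This gives the first two claims. Run $j$ is the first of length at
least $T$ exactly when $\ln(s_j/T)\in[u,u+L)$, and $\ln s_j$ is uniform
modulo $L$.
\end{proof}

\begin{definition}\label{rr}
\textbf{Round Robin Learner.}

Let $1\le k<n$ and $b>1$. The learner $R(k,b)$ labels the tables by the
residues modulo $n$ in a uniformly random order, and draws $\xi$ uniformly
from $[0,n)$. For each $j\in\mathbb Z$, processor $j\bmod k$ runs table
$j\bmod n$ during $[b^{j+\xi},b^{j+k+\xi})$.
\end{definition}

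This learner is blind and uses $k$ processors. Every table follows $G(u,L)$
with
\begin{equation}\label{rr-par}
a(u)=k\ln b,\qquad L=n\ln b.
\end{equation}

Now fix the number $N\ge2$ of contestants in a race.

\begin{definition}\label{threshold}
\textbf{Critical Load.}

Let $\alpha_N>0$ solve $\alpha/(e^\alpha-1)=(N-1)/N$. The critical load per
table is
$$
\theta_N=\frac{1-e^{-\alpha_N}}{N}.
$$
Define $u_*$ by $a(u_*)=\alpha_N$, so that $\sigma(u_*)=N\theta_N$.
\end{definition}

The root is unique because $\alpha/(e^\alpha-1)$ decreases strictly from
$1$ to $0$. We have $\theta_2\approx0.3577$, $\theta_3\approx0.1779$, and
$\theta_N\sim2/N^2$ as $N\to\infty$. At $\alpha=\ln\frac N{N-1}$ the left
side of the equation is $(N-1)\ln\frac N{N-1}>\frac{N-1}N$. Hence
$\alpha_N>\ln\frac N{N-1}$, that is,
\begin{equation}\label{sigma-star}
\sigma(u_*)>1/N.
\end{equation}

\begin{definition}\label{hybrid-law}
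\textbf{Hybrid Delay Law.}

Let $0<\theta<1$ and $\lambda=1/(N\theta)$. If $\theta\le1/N$, put $q=1$.
Otherwise let $q\in(0,1)$ solve $1+q+\dots+q^{N-1}=1/\theta$. Define
$u_0,u_1,v$ by
$$
\lambda\sigma(u_0)=q^{N-1},\qquad u_1=\max\{u_0,u_*\},\qquad
v=u_1+\frac{N a(u_1)}{\sigma(u_1)}.
$$
The law $\mu_\theta$ has mass $1-q$ at $-\infty$, and for real $x$ it gives
$(x,\infty]$ the mass
$$
H(x)=\begin{cases}
q, & x\le u_0,\\
(\lambda\sigma(x))^{1/(N-1)}, & u_0\le x\le u_1,\\
(\lambda\sigma(u_1))^{1/(N-1)}\,\dfrac{v-x}{v-u_1}, & u_1\le x\le v,\\
0, & x\ge v.
\end{cases}
$$
\end{definition}

Here $q^{N-1}\le\lambda$, with equality only for $\theta=1/N$, in which
case $u_0=-\infty$. The function $H$ is continuous and falls from $q$ to
$0$. In all cases
\begin{equation}\label{q-id}
1-q+\theta q^N=\theta.
\end{equation}
The law is designed to have the following property.

\begin{theorem}\label{tail}
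\textbf{Tail of the Hybrid Law.}

Let $\Phi(u)=\int_u^\infty H(x)^{N-1}\,dx$. Then $\Phi(u)\le\lambda a(u)$
for every real $u$, with equality exactly when $u_0\le u\le u_1$.
\end{theorem}
\begin{proof}
Differentiation gives
$$
(a^{1/N})''=\frac{\sigma^2a^{1/N-2}}N
\left(\frac a{e^a-1}-\frac{N-1}N\right),
$$
so $a^{1/N}$ is strictly convex on $[u_*,\infty)$. For $u_1\le u\le v$,
integration gives
$$
\left(\frac{\Phi(u)}\lambda\right)^{1/N}
=a(u_1)^{1/N}\,\frac{v-u}{v-u_1}.
$$
By the choice of $v$, this is the tangent to $a^{1/N}$ at $u_1$. So
$\Phi=\lambda a$ at $u_1$, and $\Phi<\lambda a$ on $(u_1,v]$. Beyond $v$ we
have $\Phi=0<\lambda a$.

Finally, $(\lambda a-\Phi)'=H^{N-1}-\lambda\sigma$. This is zero on
$[u_0,u_1]$ and negative to the left of $u_0$, which settles the remaining
$u$.
\end{proof}

\begin{theorem}\label{existence}
\textbf{Realization of the Hybrid Law.}

For $0<\theta<1$ there is a learner $S_\theta$ with delay law $\mu_\theta$
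and load $n\theta$. Its tables follow independent timetables, and the runs
of any one table are disjoint.
\end{theorem}
\begin{proof}
Let $f=-H'$, taken right continuous. It vanishes to the left of $u_0$. On
$[u_0,u_1)$ it equals $H(1-\sigma)/(N-1)$, a constant multiple of
$\sigma^{1/(N-1)}(1-\sigma)$. That expression is strictly decreasing in
$\sigma$ for $\sigma>1/N$, so by \eqref{sigma-star} $f$ is strictly
increasing there. On $[u_1,v)$ it has the constant value
$H(u_1)\sigma(u_1)/(Na(u_1))$. If $u_0<u_1$, then $u_1=u_*$, and the two
formulas agree at $u_1$ by the equation for $\alpha_N$.

Thus $f$ is nondecreasing on $(-\infty,v)$ and tends to $0$ at $-\infty$.
So $f(x)=\nu((-\infty,x])$ for $x<v$, where $\nu$ is a finite positive
measure on $[u_0,u_1]\cap\mathbb R$. Equivalently,
$$
\mu_\theta=(1-q)\,\delta_{-\infty}
+\int \mathrm{Unif}[u,v]\;(v-u)\,\nu(du),
\qquad \int(v-u)\,\nu(du)=q.
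$$

Treat the tables independently. With probability $1-q$, run a table from
time zero forever. Otherwise draw $u$ from $(v-u)\nu(du)/q$ and let the
table follow $G(u,v-u)$. This is allowed because
$v-u-a(u)=v-\ln(1+e^u)$ decreases in $u$ and is positive at $u_1$.

The resulting learner is blind. By Theorem \ref{geo-law} its delay law is
$\mu_\theta$, and each table is active with probability $1-q+\int a\,d\nu$.
By Theorem \ref{tail} and Fubini's theorem,
\begin{equation}\label{load-id}
\int a\,d\nu=\frac1\lambda\int\Phi\,d\nu
=\frac1\lambda\int H^{N-1}f\,dx=\frac{q^N}{N\lambda}=\theta q^N.
\end{equation}
By \eqref{q-id} the load is $n\theta$.
\end{proof}

The number of busy processors of $S_\theta$ fluctuates. Up to the critical
load, the same law is available without any fluctuation.

\begin{theorem}\label{rr-hybrid}
\textbf{Round Robin as a Hybrid Learner.}

If $\theta\le\theta_N$, then $\mu_\theta$ is uniform on $[u_0,v]$. If also
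$\theta=k/n$ for an integer $k$, it is the delay law of $R(k,b)$ with
\begin{equation}\label{base}
b=\left(\frac n{n-Nk}\right)^{1/k}.
\end{equation}
\end{theorem}
\begin{proof}
Here $q=1$ and $\sigma(u_0)=N\theta\le\sigma(u_*)$. So $u_1=u_0$ and
$v-u_0=a(u_0)/\theta$, which gives the first claim. With $b$ as stated,
$a(u_0)=-\ln(1-N\theta)=k\ln b$ and $v-u_0=n\ln b$. Compare with
\eqref{rr-par}.
\end{proof}

\section{Comparisons Of Learners In A Race}\label{comparison}

\begin{definition}\label{share}
\textbf{Share of a Race.}

In a race, $N$ learners receive the same hard string and randomize
independently. Those with the smallest delay divide a unit prize equally.
We write $W(Z,S)$ for the expected share of a learner $Z$ against $N-1$
copies of $S$.
\end{definition}

A race in which everyone fails is a tie. The game is therefore constant
sum, as in \cite{mg}, and $W(S,S)=1/N$. The share depends only on the two
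delay laws. Weighting the hard strings by any finite nonzero utility
measure would only multiply it by a constant.

To bound $W$ we need to know what a given load can buy.

\begin{definition}\label{admissible}
\textbf{Admissible Reward.}

A Borel function $h:[-\infty,\infty]\to[0,\lambda]$ is $\lambda$-admissible
if it vanishes on $[v,\infty]$ for some real $v$, and
$\int_u^\infty h(x)\,dx\le\lambda a(u)$ for all real $u$.
\end{definition}

\begin{theorem}\label{load}
\textbf{The Load Inequality.}

Let $h$ be $\lambda$-admissible. Consider any random schedule, blind or
not, whose expected number of active runs is at most $\kappa$ at every
positive time. For every $M>1$,
\begin{equation}\label{window}
\frac1{n\ln M}\sum_{i=1}^n\int_1^M\mathbb E\,h(X(i,T))\,\frac{dT}T
\le\frac{\lambda\kappa}n\left(1+\frac{\ln(1+e^v)}{\ln M}\right).
\end{equation}
In particular, every blind learner $Z$ satisfies
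$\int h\,d\mu_Z\le\lambda\kappa(Z)/n$.
\end{theorem}
\begin{proof}
Fix a schedule and put $M'=(1+e^v)M$. Charge each type $(i,T)$ to a run
that starts at $\omega(i,T)$ and accepts it. Types that are never accepted
contribute $h(\infty)=0$. A run $(i,s,\ell)$ with $\ell\le1$ receives a set
of $T\in[1,M]$ of measure zero. Any other run, with $\ell'=\min\{\ell,M\}$,
receives a total charge of at most
$$
I=\int_1^{\ell'}h\!\left(\ln\frac sT\right)\frac{dT}T .
$$
If $s\ge e^vM$, then $I=0$. Otherwise $s+\ell'\le M'$, and there are two
cases. For $s\ge1$, the substitution $x=\ln(s/T)$ gives
$$
I\le\int_{\ln(s/\ell')}^\infty h(x)\,dx
\le\lambda\ln\left(1+\frac{\ell'}s\right)
=\lambda\int_s^{s+\ell'}\frac{dt}t .
$$
For $s<1$, the bound $h\le\lambda$ gives
$I\le\lambda\ln\ell'\le\lambda\int_1^{s+\ell'}dt/t$.

So each run is charged at most $\lambda$ times the logarithmic length of
its active part within $[1,M']$. If $A(t)$ counts the active runs, the
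charges sum to at most $\lambda\int_1^{M'}A(t)\,dt/t$. Taking expectations
gives \eqref{window}. For a blind learner the left side of \eqref{window}
is $\int h\,d\mu_Z$, and we let $M\to\infty$.
\end{proof}

\begin{theorem}\label{unbeatable}
\textbf{Share Against a Hybrid Learner.}

For $0<\theta\le1$ and every learner $Z$,
$$
W(Z,S_\theta)\le\frac1N\cdot\frac{\kappa(Z)}{n\theta}.
$$
\end{theorem}
\begin{proof}
Let $h(x)$ be the expected share of a contestant with delay $x$ against
$N-1$ copies of $S_\theta$. Then $W(Z,S_\theta)=\int h\,d\mu_Z$. By Theorem
\ref{load} it suffices to show that $h$ is $\lambda$-admissible for
$\lambda=1/(N\theta)$.

For $\theta=1$, $h$ is $1/N$ at $-\infty$ and $0$ elsewhere, so this is
clear. For $\theta<1$ we have $h=H^{N-1}$ on $\mathbb R$ and $h(\infty)=0$,
and the integral condition is Theorem \ref{tail}. At $-\infty$ the
contestant ties with $B$ rivals, where $B$ is binomial with parameters
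$N-1$ and $1-q$. Hence
\begin{equation}\label{top}
h(-\infty)=\mathbb E\,\frac1{1+B}=\frac{1+q+\dots+q^{N-1}}N
=\min\{1,\lambda\}.
\end{equation}
Since $h$ is nonincreasing, $h\le\lambda$ everywhere.
\end{proof}

By \eqref{window}, a challenger gains little by giving up blindness. Let
$i$ be uniform and $\ln T$ uniform on $[0,\ln M]$. Then any schedule that
keeps at most $n\theta$ runs active in expectation has share at most
$1/N+O(1/\ln M)$ against $S_\theta$.

Stability will depend on whether a challenger can draw. Here the critical
load enters.

\begin{theorem}\label{strict}
\textbf{Draws and the Critical Load.}

Let $0<\theta\le1$. Call $Z$ a drawing learner if $\kappa(Z)\le n\theta$,
$W(Z,S_\theta)=1/N$, and its delay law differs from that of $S_\theta$.
A drawing learner exists if and only if $\theta_N<\theta<1$.
\end{theorem}
\begin{proof}
Let $h$ and $\lambda$ be as in the previous proof.

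\emph{Case $\theta=1$.} Here $W(Z,S_1)=\mu_Z(\{-\infty\})/N$, so there is
no drawing learner.

\emph{Case $\theta\le\theta_N$.} Here $q=1$, $u_0=u_1$ and
$h\le1<\lambda$. By Theorem \ref{tail}, the continuous function
$D=\lambda a-\Phi$ is positive except at $u_0$. Suppose that
$\kappa(Z)\le n\theta$ and $\int h\,d\mu_Z=1/N=\lambda\theta$. Whenever
$h+\varepsilon\varphi$ is $\lambda$-admissible for some $\varepsilon>0$,
Theorem \ref{load} gives
\begin{equation}\label{perturb}
\int\varphi\,d\mu_Z\le0 .
\end{equation}

First let $\varphi$ be the indicator of $[-\infty,u_0-\delta]\cup\{u_0\}$,
where $\delta>0$. Put $\eta=\lambda\sigma(u_0-\delta)-1>0$. For
$u\le u_0-\delta$ we have $D'(u)=1-\lambda\sigma(u)\le-\eta$, and so
$D(u)\ge\eta(u_0-\delta-u)$. Since also $1+\eta\le\lambda$, the function
$h+\eta\varphi$ is admissible. Letting $\delta\to0$ in \eqref{perturb}
gives $\mu_Z([-\infty,u_0])=0$.

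Next let $\varphi$ be bounded and Borel, supported in a compact interval
$K\subset(u_0,v)$, with $\int\varphi\,dx=0$. Both $h$ and $D$ are bounded
away from zero on $K$, and $\int_u^\infty\varphi\,dx=0$ for $u\notin K$.
So $h\pm\varepsilon\varphi$ are admissible for small $\varepsilon$, and
$\int\varphi\,d\mu_Z=0$. It follows that on $(u_0,v)$ the measure $\mu_Z$
is a constant $\gamma$ times Lebesgue measure. As $h$ vanishes on
$[v,\infty]$,
$$
\frac1N=\int h\,d\mu_Z
=\gamma\int_{u_0}^v\left(\frac{v-x}{v-u_0}\right)^{N-1}dx
=\frac{\gamma(v-u_0)}N .
$$
So $(u_0,v)$ carries all the mass, and $\mu_Z=\mu_\theta$.

\emph{Case $\theta_N<\theta<1/N$.} Here $q=1$ and $u_0<u_1$, so
$\mu_\theta$ is not uniform. By \eqref{load-id},
$\int a\,d\nu=\theta=\theta\int(v-u)\,\nu(du)$. Hence some $u\in[u_0,u_1]$
has $a(u)\ge\theta(v-u)$. Let the tables of $Z$ independently follow
$G(u,a(u)/\theta)$. Then $Z$ has load $n\theta$, and its delay is uniform on
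an interval that starts at $u$ and contains $[u,v]$. Thus
$W(Z,S_\theta)=\theta\Phi(u)/a(u)=1/N$, and $Z$ draws.

\emph{Case $1/N\le\theta<1$.} Let $Z$ treat the tables independently,
running each from time zero forever with probability $\theta$, and never
otherwise. Its load is $n\theta$, and by \eqref{top} its share is
$\theta\lambda=1/N$. Unlike $\mu_\theta$, its law has mass at $+\infty$.
So $Z$ draws.
\end{proof}

\section{Restart Strategies And Evolution}\label{evolution}

We consider three ways in which processors can be scarce.

\begin{definition}\label{games}
\textbf{The Three Games.}

\begin{enumerate}
\item In the $k$-processor game the strategies are the learners that almost
surely use $k$ processors, and the payoff is $E=W$.
\item In the budget game with budget $\kappa$ they are the learners of load
at most $\kappa$, and again $E=W$.
\item In the priced game with price $c>0$ all learners are allowed, and
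$E(Z,S)=W(Z,S)-c\,\kappa(Z)$.
\end{enumerate}
Two learners count as the same strategy if they have the same delay law
and, in the priced game, the same load.
\end{definition}

Each strategy set is closed under mixing, and $E$ is affine in its first
argument. We use the usual extension of evolutionary stability to $N$
players \cite{bcv}. For $N=2$ it is equivalent to the two conditions of
Maynard Smith and Price \cite{msp}.

\begin{definition}\label{ess}
\textbf{Equilibrium and ESS.}

A strategy $S$ is an equilibrium if $E(Z,S)\le E(S,S)$ for all $Z$, and a
strict one if equality forces $Z=S$. Write
$Z_\varepsilon=(1-\varepsilon)S+\varepsilon Z$. The strategy $S$ is an ESS
if for every $Z\ne S$,
$$
E(S,Z_\varepsilon)>E(Z,Z_\varepsilon)
$$
for all sufficiently small $\varepsilon>0$. It is globally stable if this
holds for all $0<\varepsilon\le1$.
\end{definition}

A globally stable strategy outscores a rival type however common that type
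is. The next theorem uses only the fact that the prize goes by rank. Its
proof shows that races are stable games in the sense of \cite{hs}, and then
applies the standard argument for such games.

\begin{theorem}\label{criterion}
\textbf{Stability of an Equilibrium.}

Let $S$ be an equilibrium of one of the three games.
\begin{enumerate}
\item No strategy other than $S$ is an ESS.
\item If $S$ is strict, or if $N\ge3$, then $S$ is globally stable.
\item If $N=2$ and $S$ is not strict, then there is no ESS.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Delta(Z)=W(S,Z)+W(Z,S)-2/N$. In each game,
\begin{equation}\label{identity}
E(S,Z)-E(Z,Z)=\bigl[E(S,S)-E(Z,S)\bigr]+\Delta(Z).
\end{equation}
For $N=2$ we have $\Delta=0$. We claim that for $N\ge3$ we have
$\Delta(Z)\ge0$, with equality only if $\mu_Z=\mu_S$.

Give each contestant an independent uniform label in $[0,1]$, and order the
pairs (delay, label) lexicographically. Awarding the prize to the smallest
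pair changes no expected share. Let $F(y)$ and $Q(y)$ be the probabilities
that the pair of $S$ and the pair of $Z$, respectively, exceed $y$. Let $Y$
be the pair of $S$, so that $F(Y)$ is uniform on $[0,1]$. Then
$$
W(S,Z)=\mathbb E\,Q(Y)^{N-1},\qquad
W(Z,S)=1-(N-1)\,\mathbb E\bigl[Q(Y)F(Y)^{N-2}\bigr],
$$
the second because the shares in a race sum to $1$. Since
$\mathbb E\,F(Y)^{N-1}=1/N$,
$$
\Delta(Z)=\mathbb E\bigl[Q(Y)^{N-1}+(N-2)F(Y)^{N-1}
-(N-1)Q(Y)F(Y)^{N-2}\bigr].
$$
By the inequality of arithmetic and geometric means this is nonnegative,
and it vanishes only if $Q(Y)=F(Y)$ almost surely. In that case $Q(Y)$ is
uniform. As $Q$ is nonincreasing, for every $y$,
$$
F(y)\le\mathbb P\bigl(Q(Y)\le Q(y)\bigr)=Q(y),\qquad
1-F(y)\le\mathbb P\bigl(Q(Y)\ge Q(y)\bigr)=1-Q(y).
$$
So $F=Q$, and the claim follows.

By \eqref{identity}, $E(S,Z')\ge E(Z',Z')$ for every $Z'$. Take
$Z'=(1-\varepsilon)Z+\varepsilon S$ with $0<\varepsilon<1$. Since $E$ is
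affine in its first argument, $E(S,Z')\ge E(Z,Z')$. Thus no $Z\ne S$ repels
the mutant $S$, which is (1).

Under either hypothesis of (2), the right side of \eqref{identity} is
positive for every $Z\ne S$. The only case needing comment is the priced
game with equal laws and different loads. There the bracket is
$c(\kappa(Z)-\kappa(S))$, which is nonzero and hence positive. Applying
this to $Z_\varepsilon$ gives
$$
0<E(S,Z_\varepsilon)-E(Z_\varepsilon,Z_\varepsilon)
=\varepsilon\bigl[E(S,Z_\varepsilon)-E(Z,Z_\varepsilon)\bigr],
$$
which is (2).

For $N=2$, the same equality and \eqref{identity} give
$E(S,Z_\varepsilon)-E(Z,Z_\varepsilon)=E(S,S)-E(Z,S)$. So an equilibrium
that is not strict is not an ESS. With (1) this proves (3).
\end{proof}

We can now answer the first question of the Introduction.

\begin{theorem}\label{main-budget}
\textbf{ESS Under a Budget.}

In the budget game with budget $n\theta$, $0<\theta\le1$, the learner
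$S_\theta$ is an equilibrium. If $N=2$ and $\theta_2<\theta<1$, the game has
no ESS. In every other case $S_\theta$ is the unique ESS, and it is
globally stable.
\end{theorem}
\begin{proof}
By Theorem \ref{unbeatable}, $S_\theta$ is an equilibrium. By Theorem
\ref{strict} it is strict unless $\theta_N<\theta<1$, and in that range it
is not. Apply Theorem \ref{criterion}.
\end{proof}

\begin{theorem}\label{main-rr}
\textbf{Round Robin is ESS.}

Let $N\ge2$ and $1\le k\le\theta_Nn$. The round robin learner $R(k,b)$ with
$b^k=n/(n-Nk)$ is a strict equilibrium of the $k$-processor game. It is the
unique ESS, and it is globally stable.

In particular, for $N=2$, $k=1$ and $n\ge3$, the ESS is the round robin with
base $n/(n-2)$. For $N=2$, $k=1$ and $n=2$ there is no ESS.
\end{theorem}
\begin{proof}
By Theorem \ref{rr-hybrid}, this learner has delay law $\mu_{k/n}$. Every
learner using $k$ processors has load at most $k$. So Theorems
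\ref{unbeatable} and \ref{strict} make it a strict equilibrium, and Theorem
\ref{criterion} applies. The second statement follows from $1/3<\theta_2$.

Now let $N=n=2$ and $k=1$. Let $P$ choose one table at random and run it
from time zero forever. For a one-processor learner $Z$, let $m_-$ and
$m_+$ be the masses of $\mu_Z$ at $-\infty$ and $+\infty$. Then
$$
W(Z,P)=\tfrac34m_-+\tfrac12(1-m_--m_+)+\tfrac14m_+
=\tfrac12+\tfrac14(m_--m_+).
$$
The events $X(1,T)=-\infty$ decrease with $T$, and all have probability
$m_-$. On their intersection $r_1$ holds the processor forever, so $r_2$ is
never run. Hence $m_+\ge m_-$, and $P$ is an equilibrium. Every round robin
has $m_-=m_+=0$ and draws with it. By Theorem \ref{criterion} there is no
ESS.
\end{proof}

The theorem also applies to $N$ teams of $k$ robots that race, without
observing one another, to a target on one of $n$ rays. Read a run of length
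$\ell$ as a trip to depth $\ell/2$ and back. A target at distance $d$ on
ray $i$ is found at time $\omega(i,2d)+d$, so the teams are ranked by the
same delays.

Above the critical load, the hybrid learner still gives an approximate
equilibrium for a fixed number of processors. The error is uniform in $n$.

\begin{theorem}\label{approx}
\textbf{Approximate Equilibrium on $k$ Processors.}

Let $2\le k<n$ and $\kappa=k-\sqrt{2k\ln k}$. There is a learner $S$ using
$k$ processors such that every learner $Z$ using $k$ processors has
$$
W(Z,S)\le\frac k{N\kappa}+\frac{N-1}k
=\frac1N+O_N\!\left(\sqrt{\frac{\ln k}k}\right).
$$
\end{theorem}
\begin{proof}
Note that $\kappa>0$, and put $\theta=\kappa/n$. From $S_\theta$ delete
every run at whose start at least $k$ other runs of $S_\theta$ are active.
The result $S$ is blind. If $k+1$ surviving runs were active together, one
with the latest start would have been deleted. So $S$ uses $k$ processors.

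Fix $(i,T)$ and condition on the timetable of $r_i$. At time $\omega(i,T)$
the other tables are active independently, each with probability at most
$\theta$. (At time zero the probability is $1-q\le\theta$.) By the Chernoff
bound, the run that accepts is deleted with probability at most
$$
e^{k-\kappa}(\kappa/k)^k\le e^{-(k-\kappa)^2/(2k)}=1/k.
$$
So $W(Z,S)\le W(Z,S_\theta)+(N-1)/k$, and Theorem \ref{unbeatable} finishes
the proof.
\end{proof}

Finally we let evolution choose the load, which answers the second
question.

\begin{theorem}\label{main-price}
\textbf{The Stable Amount of Parallelism.}

In the priced game let $\theta=\min\{1,1/(Nnc)\}$.
\begin{enumerate}
\item If $N\ge3$, then $S_\theta$ is the unique ESS, and it is globally
stable. Its load is $\min\{n,1/(Nc)\}$. In particular, the parallel learner
is an ESS if and only if $Nnc\le1$.
\item If $N=2$, the parallel learner is the unique ESS when $2nc<1$, and
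there is no ESS when $2nc\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $Nnc\ge1$. Theorem \ref{unbeatable} gives
$W(Z,S_\theta)\le c\,\kappa(Z)$, so
$$
E(Z,S_\theta)\le0=\frac1N-cn\theta=E(S_\theta,S_\theta).
$$
Thus $S_\theta$ is an equilibrium. It is not strict, because the learner
with no runs also earns $0$.

Suppose $Nnc<1$, and let $m=\mu_Z(\{-\infty\})$. Then $W(Z,S_1)=m/N$, and
Theorem \ref{unbeatable} gives $\kappa(Z)\ge nm$. Hence
$$
E(Z,S_1)\le m\left(\frac1N-cn\right)\le\frac1N-cn=E(S_1,S_1).
$$
Equality forces $m=1$ and $\kappa(Z)=n$, so $S_1$ is a strict equilibrium.
Both statements now follow from Theorem \ref{criterion}.
\end{proof}

\section{Summary}\label{summary}

Once simulations can be restarted, parallelism is selected for speed, and
the amount selected can be computed. In \cite{mg}, to learn is to add a
rule table. Fix $N\ge3$ and a price $c$, put $\kappa=1/(Nc)$, and let $n$
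grow. The stable learner passes through up to four stages.
\begin{enumerate}
\item For $n\le\kappa$ it is fully parallel.
\item For $\kappa<n<N\kappa$ it runs a random part of its tables without
interruption and restarts the rest.
\item For $N\kappa\le n<\kappa/\theta_N$ it restarts every table, using a
mixture of geometric timetables.
\item For $n\ge\kappa/\theta_N$ one geometric timetable suffices. If
$\kappa$ is an integer, it is realized by a round robin on $\kappa$
processors.
\end{enumerate}
After the first stage the load stays at $\kappa$, however much more is
learned.

These results concern blind learners racing on hard strings. In that
setting the ESS of the budget game and of the priced game are determined
for all parameters. For a fixed number $k$ of processors with
$\theta_Nn<k<n$, we have proved only the approximate equilibrium of Theorem
\ref{approx} and the case $N=n=2$. The exact classification in that range
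remains open.

\begin{thebibliography}{99}

\bibitem{ah} S. Alpern and J. V. Howard, Winner-take-all games: the
strategic optimisation of rank, \emph{Oper. Res.} 65 (2017), 1165--1176.

\bibitem{bcr} R. Baeza-Yates, J. Culberson and G. Rawlins, Searching in the
plane, \emph{Inform. and Comput.} 106 (1993), 234--252.

\bibitem{bkv} M. Baye, D. Kovenock and C. de Vries, The all-pay auction
with complete information, \emph{Econom. Theory} 8 (1996), 291--305.

\bibitem{bn} A. Beck and D. J. Newman, Yet more on the linear search
problem, \emph{Israel J. Math.} 8 (1970), 419--429.

\bibitem{bc} R. Bell and T. Cover, Competitive optimality of logarithmic
investment, \emph{Math. Oper. Res.} 5 (1980), 161--166.

\bibitem{bcv} M. Broom, C. Cannings and G. Vickers, Multi-player matrix
games, \emph{Bull. Math. Biol.} 59 (1997), 931--952.

\bibitem{cg} Y.-K. Che and I. Gale, Caps on political lobbying,
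\emph{Amer. Econ. Rev.} 88 (1998), 643--651.

\bibitem{guo} Guo et al., Are exponential schedules best on average?,
arXiv:2605.09781, 2026.

\bibitem{hs} J. Hofbauer and W. Sandholm, Stable games and their dynamics,
\emph{J. Econom. Theory} 144 (2009), 1665--1693.

\bibitem{duel} N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra,
A. Postlewaite and M. Tennenholtz, Dueling algorithms, STOC 2011,
arXiv:1101.2883.

\bibitem{kmsy} M.-Y. Kao, Y. Ma, M. Sipser and Y. Yin, Optimal
constructions of hybrid algorithms, \emph{J. Algorithms} 29 (1998),
142--164.

\bibitem{krt} M.-Y. Kao, J. Reif and S. Tate, Searching in an unknown
environment: an optimal randomized algorithm for the cow-path problem,
\emph{Inform. and Comput.} 131 (1996), 63--79.

\bibitem{kw} A. Kupavskii and E. Welzl, Lower bounds for searching robots,
some faulty, PODC 2018, arXiv:1707.05077.

\bibitem{lrs} T. Lee, M. Ray and M. Santha, Strategies for quantum races,
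arXiv:1809.03671, 2018.

\bibitem{los} A. L\'opez-Ortiz and S. Schuierer, On-line parallel
heuristics, processor scheduling and robot searching under the competitive
framework, \emph{Theoret. Comput. Sci.} 310 (2004), 527--537.

\bibitem{my} Y. Ma and Y. L. Yin, On the cyclic assumption of the cow-path
search algorithm, arXiv:2610.10253, 2026.

\bibitem{msp} J. Maynard Smith and G. R. Price, The logic of animal
conflict, \emph{Nature} 246 (1973), 15--18.

\bibitem{mg} N. Mondal and P. P. Ghosh, Parallel computation is ESS, arXiv
preprint, April 2013.

\bibitem{mye} R. Myerson, Incentives to cultivate favored minorities under
alternative electoral systems, \emph{Amer. Polit. Sci. Rev.} 87 (1993),
856--869.

\bibitem{whi} M. Whitmeyer, Distributional competition, arXiv:2601.22112,
2026.

\end{thebibliography}

\end{document}
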